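# Costlier Misreporting and Voter Welfare: A Sharp Bound on Media Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccari (2023) shows that raising a media outlet's cost of misreporting never harms the voter. His model has sequential policy proposals, uniformly distributed candidate quality, quadratic losses and costs, and a fixed gain for the outlet. For the outlet-preferred monotone equilibrium, I extend this result to every symmetric log-concave density $f$ of quality, every strictly convex policy frontier, every convex misreporting cost, and every gain that is concave and nondecreasing in the outlet's stake. Two conditions suffice: the voter's policy losses lie within the range of quality, and the outlet's loss $B$ from the voter's favorite policy satisfies $2f(0)B\le 1$. For no such density can the bound on $B$ be raised. The theorem covers ideological outlets, whose welfare effects had been left open. In the original specification I also solve the game with simultaneous proposals. Its equilibrium is unique, and welfare is again monotone.

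## 1 Introduction

A law against false news acts on politicians as well as on the press. When lying becomes more expensive, the support of a biased outlet is worth less, and candidates revise their platforms. The new platforms may be further apart than the old ones, which gives the outlet a reason to lie in more states. Whether voters gain depends on the balance between these effects.

Vaccari (2023) computes this balance in a parametric model and finds that higher misreporting costs never hurt the voter. His argument uses closed-form platforms. It assumes uniform quality, quadratic misreporting costs, and quadratic policy losses with the same weight for the voter and the outlet. It also assumes that the outlet gains a fixed amount when its favorite wins, however slight its preference for that candidate. This excludes an ideological outlet, which will pay more for a lie when more is at stake.

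This paper removes these functional forms and finds how much bias the conclusion tolerates. Quality may have any symmetric log-concave density $f$ whose range contains the voter's policy losses. The two players' policy losses may be different strictly convex functions, in any number of dimensions. The misreporting cost is convex, and the outlet's gain is concave and nondecreasing in its stake. As in the original model, proposals are sequential and the equilibrium is selected in the outlet's favor.

Let $B$ be the outlet's loss from the voter's favorite policy, in units of quality. The main result, Theorem 1, is that the voter's welfare is nondecreasing in misreporting costs whenever

$$2f(0)B\le 1 .$$

Theorem 2 shows that the bound is sharp for every admissible density. If $B$ is any larger, there are policy preferences under which stricter regulation strictly harms the voter. Harm is possible even with uniform quality and quadratic losses, if the outlet puts enough weight on policy.

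No formula for the platforms is available at this level of generality. The proof instead follows the interval of states that the outlet pools. Higher costs always move the incumbent weakly toward the voter. I show that welfare can then fall only if the pool expands at both ends. In that case the challenger's platform also weakly improves, and convexity bounds the new electoral mistakes by the improvement in the incumbent's platform.

Section 2 reviews related work, and Sections 3 and 4 set up and solve the model. Section 5 contains the welfare results. Section 6 treats ideological media and, in the original specification, simultaneous proposals. Section 7 concludes. Proofs are in the appendices.

## 2 Related Literature

The closest paper is Vaccari (2023). I take from it the game, the pooling structure of communication, and the idea that the incumbent makes the challenger indifferent between a more biased and a more populist reply. The published article states its welfare result for policy-independent gains. The 2021 version, whose numbering I follow, leaves welfare under policy-dependent gains open. For simultaneous proposals, that version finds a pure equilibrium at low costs and rules one out at high costs, but does not derive the mixed equilibrium.

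Chakraborty and Ghosh (2016) study simultaneous platform choice when the outlet's endorsements are cheap talk. They obtain full pandering under moderate conflict and randomized platforms under larger conflict. Their model has no misreporting cost to regulate.

Communication with lying costs is studied by Kartik, Ottaviani and Squintani (2007) and Kartik (2009), and with a binary decision by Hodler, Loertscher and Rohner (2014). Sanesi and Vaccari (2026) allow general priors and state-dependent gains, and I borrow their term *reach*. The receiver's alternatives in these papers are exogenous. My Lemma 1 is a version of the known pooling equilibrium; the contribution here concerns welfare once the alternatives respond to regulation.

## 3 The Model

An incumbent $i$ commits to a policy. A challenger $c$ observes it and commits to another. A media outlet then learns the state $\theta$ and publishes a report $r\in\mathbb R$. Finally, a voter who sees the proposals and the report elects one candidate.

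**The State.** The state is the incumbent's quality advantage. Its density $f$ is symmetric about zero, log-concave, and positive exactly on $\Theta=(-\phi,\phi)$, where $\phi\le\infty$. Thus $f$ is continuous on $\Theta$ and nonincreasing in $|\theta|$. Let $F$ be the distribution function. For $a\le b$, write

$$\mu(a,b)=\mathbb E[\theta\mid a<\theta<b].$$

If the event has probability zero, $\mu(a,b)$ is the point of $[-\phi,\phi]$ nearest to $a$. The function $\mu$ is continuous and nondecreasing in each argument.

**Policies.** As in Vaccari (2023), attention is restricted to policies that are Pareto efficient for the voter and the outlet. I identify a policy with the loss $z\in[0,D]$ that it causes the voter, where $D>0$. The outlet's loss is $M(z)$. The *frontier* $M$ is continuous, strictly decreasing and strictly convex, with

$$M(0)=B,\qquad M(D)=0 .$$

So $0$ is the voter's favorite policy and $D$ is the outlet's. Any two strictly convex loss functions on $\mathbb R^n$ with distinct minimizers generate such a frontier.

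I denote the incumbent's proposal by $x$ and the challenger's by $y$.

**Payoffs.** Each candidate maximizes her probability of winning. The voter obtains $\theta-x$ from the incumbent and $-y$ from the challenger. The voter and the outlet prefer the incumbent when $\theta$ exceeds, respectively,

$$\tau_v=x-y\qquad\text{and}\qquad \tau_m=M(x)-M(y).$$

The outlet's *stake* is $|\theta-\tau_m|$, and its payoff is

$$\mathbf 1\{\text{its preferred candidate wins}\}\,G(|\theta-\tau_m|)-k\,C(|r-\theta|).$$

The gain $G:[0,\infty)\to[0,\infty)$ is continuous, concave, nondecreasing, and positive on $(0,\infty)$. The cost $C:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $C(0)=0$. Regulation sets $k>0$.

A constant $G$ gives fixed gains. The choice $G(\delta)=\delta$ gives an *ideological* outlet. Up to a term that no report affects, such an outlet obtains $\theta-M(x)$ from the incumbent and $-M(y)$ from the challenger.

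The outlet's *reach* at stake $\delta$ is the largest lie worth telling:

$$s_k(\delta)=C^{-1}\big(G(\delta)/k\big).$$

It is continuous, concave and nondecreasing in $\delta$. For $\delta>0$ it is positive and decreases strictly to zero in $k$.

**Influential News.** I assume throughout that $D<\phi$. Whatever the proposals, some news could then change the voter's choice.

**Strategies and Equilibrium.** After the proposals, I consider pure perfect Bayesian equilibria in which voting is *monotone*: a higher report never moves the vote from the incumbent to the challenger. Among these I select the one that is best for the outlet. A candidate who is indifferent between proposals picks the one that the outlet likes most.

**The Benchmark.** Vaccari's specification has uniform $f$, $G\equiv\xi$, $C(w)=w^2$, and policy losses $\gamma(\varphi_v-q)^2$ and $\gamma(\varphi_m-q)^2$. Hence

$$B=D=\gamma(\varphi_v-\varphi_m)^2,\qquad M(z)=(\sqrt D-\sqrt z)^2 .$$

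He also assumes $\phi\ge3D$. I call this case the *benchmark*. In it, my selection gives the reporting rule of his Lemma 1, which he obtains as the sender-preferred equilibrium under the Intuitive Criterion.

## 4 Equilibrium

### 4.1 The Communication Subgame

Suppose that the challenger is the more biased candidate, so that $y>x$ and $\tau_v<0<\tau_m$. The outlet helps her by pooling an interval of states whose mean leaves the voter indifferent. The length of this interval is limited by the reach of its highest type.

**Lemma 1.** *Up to a null set, the challenger wins if and only if $\theta<T_k(x,y)$, where $T_k(x,x)=0$ and*

$$T_k(x,y)=\max\{t\le\tau_m:\ \mu(t-s_k(\tau_m-t),\,t)\le\tau_v\}\quad\text{if } y>x, \tag{1}$$

$$T_k(x,y)=\min\{t\ge\tau_m:\ \mu(t,\,t+s_k(t-\tau_m))\ge\tau_v\}\quad\text{if } y<x. \tag{2}$$

*The cutoff $T=T_k(x,y)$ belongs to $\Theta$ and lies between $\tau_v$ and $\tau_m$. If $y>x$, the outlet pools an interval $(l,T)\subseteq\Theta$ with $\mu(l,T)=\tau_v$ and $T-l\le s_k(\tau_m-T)$, and is truthful elsewhere. The case $y<x$ is symmetric.*

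### 4.2 The Policy-making Stage

The best cutoffs that the challenger can obtain with a more biased and a more populist reply are

$$L_k(x)=\max_{y\ge x}T_k(x,y),\qquad R_k(x)=\max_{y\le x}T_k(x,y).$$

To obtain strict comparisons I sometimes impose

$$\big[\,G(0)>0\ \text{ or }\ C'(0)=0\,\big]\quad\text{and}\quad\big[\,\phi=\infty\ \text{ or }\ D\le \mathbb E[\theta\mid\theta>0]\,\big]. \tag{S}$$

The first part makes small lies worthwhile. The second keeps the pool that follows the best populist reply away from the edge of $\Theta$. The benchmark satisfies (S).

**Proposition 1.**

*(i) Equilibrium proposals are unique. The incumbent proposes the unique solution $x(k)$ of $L_k(x)=R_k(x)$, and the challenger proposes some $y(k)\ge x(k)$. The equilibrium cutoff is $h(k)=L_k(x(k))\ge0$.*

*(ii) The function $x(k)$ is nonincreasing, and $x(k)$, $y(k)$ and $h(k)$ tend to zero as $k\to\infty$. Both candidates propose $D$ if and only if*

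$$\mu\big(0,s_k(M(z))\big)\ge D-z\quad\text{for all } z\in[0,D). \tag{3}$$

*Condition (3) is equivalent to $k\le k_0$ for some $k_0\in[0,\infty)$.*

*(iii) Under (S), $h(k)>0$ for $k>k_0$, and $x(k)$ is strictly decreasing for $k\ge k_0$.*

Higher costs make a biased reply less effective and a populist reply more effective. The incumbent restores the challenger's indifference by moving toward the voter.

## 5 Welfare and Regulation

Let $W(k)$ be the voter's expected equilibrium payoff. Under complete information both candidates would propose $0$, and she would obtain $\hat W=\mathbb E[\max\{\theta,0\}]$.

### 5.1 The Voter's Welfare

**Theorem 1.** *Suppose that $2f(0)B\le1$. Then $W$ is nondecreasing on $(0,\infty)$, and $W(k')>W(k)$ whenever $x(k')<x(k)$. Moreover, $W(k)=\hat W-D$ for $k\le k_0$, and $W(k)\to\hat W$ as $k\to\infty$. Under (S), $W$ is strictly increasing for $k\ge k_0$.*

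In the benchmark, $2f(0)B\le 1/3$ and $k_0=\xi/(4D^2)$, so Theorem 1 contains Proposition 2 of Vaccari (2023). With his functional forms, it extends weak monotonicity from $\phi\ge3D$ to all $\phi>D$.

The bound does not involve $G$, $C$, or the shape of the frontier. For uniform quality it reads $B\le\phi$: the largest quality difference matters at least as much to the outlet as the largest policy difference. For normal quality, it allows $B$ to be as large as $\sqrt{\pi/2}$ standard deviations.

To see why the result holds, let $(l,h)$ be the equilibrium pool. The voter is indifferent on the pool, so $x-y=\mu(l,h)$. Since $\mathbb E[\theta]=0$, her welfare is

$$W=-x+J(l,h),\qquad J(a,b)=\int_{-\infty}^{b}\big(\mu(a,b)-\theta\big)\,dF=\int_{-\infty}^{a}\big(\mu(a,b)-\theta\big)\,dF. \tag{4}$$

The first integral shows that $J$ is nondecreasing in $a$, and the second that it is nondecreasing in $b$. An upward shift of the pool therefore cannot hurt.

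If the cutoff falls and the pool does not lengthen, $J$ loses at most half of the fall in the cutoff, while the incumbent's policy improves by at least that much. In the remaining cases the challenger's policy weakly improves. The only danger left is a pool that expands at both ends, so that the more biased candidate wins more often. The bound on $B$ is used only in this case, and it cannot be relaxed.

**Theorem 2.** *Fix any admissible $f$ and $C$, any constant gain $G\equiv\xi$, and any $B>1/(2f(0))$. There exist $D<\phi$ and an admissible frontier with $M(0)=B$ such that $W$ is strictly decreasing on a nondegenerate interval of $k$.*

The frontier in the proof has a kink, but harm does not require one.

**Example.** Let $\theta$ be uniform on $(-3,3)$, with $G\equiv\xi$ and $C(w)=w^2$. Let the voter's loss be $(1-q)^2$ and the outlet's loss be $71q^2$. This differs from the benchmark only in the outlet's policy weight. Welfare is strictly decreasing in $k$ on an interval just below $k=\xi$.

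### 5.2 Endogenous Regulation

Vaccari's conclusion about self-interested regulation also extends. Suppose that (S) holds, that $k_0>0$, and that the incumbent chooses $k$ before the game. She wins with probability $1-F(h(k))$. By Proposition 1, this equals $1/2$ for $k\le k_0$ and is smaller otherwise, so she chooses $k\le k_0$. If $2f(0)B\le1$, Theorem 1 shows that these are exactly the choices that minimize the voter's welfare.

## 6 Discussion and Extensions

**Ideological Media.** Theorem 1 answers the welfare question for an outlet whose preferences have the same form as the voter's.

**Corollary 1.** *In the benchmark, replace the fixed gain by $G(\delta)=\delta$, and assume only $\phi\ge2D$. Then $W(k)=\phi/4-D$ for $k\le1/(16D)$. Above this threshold, $W$ is strictly increasing and converges to $\phi/4$.*

Appendix B.1 of Vaccari's 2021 version starts from this payoff, but then replaces the realized stake $|\theta-\tau_m|$ by $|\tau_m|$. I keep the realized stake. With it, the candidates converge on the outlet's favorite policy over an interval of positive costs, which does not happen under his replacement.

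**Simultaneous Policy-making.** Return to the benchmark and let the candidates move simultaneously. Describe a policy $q$ by its normalized distance from the voter, $p=(\varphi_v-q)/(\varphi_v-\varphi_m)\in[0,1]$. Put $\eta=\sqrt{\xi/k}\,/(2D)$.

**Proposition 2.** *In the benchmark with simultaneous proposals, let $n$ be the positive integer with $n(n-1)/2<1/\eta\le n(n+1)/2$, and let*

$$p_j=\frac1n+\Big(\frac{n+1}2-j\Big)\eta,\qquad j=1,\dots,n.$$

*The policy-making stage has a unique equilibrium among all mixed strategies. Each candidate proposes $p_j$ with probability $p_j$. The voter's welfare is*

$$\frac\phi4-D\Big[\frac1{n^2}+\frac{(n^2-1)\eta^2}4\Big]-\frac{D^2(n-1)(n-2)\eta^2}{48\phi}\Big[\frac4{n^2}-(n+1)\eta^2\Big]. \tag{5}$$

*It is constant for $k\le\xi/(4D^2)$ and strictly increasing in $k$ thereafter.*

The platforms are equally spaced, and a new one appears each time $1/\eta$ passes a triangular number.

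**Scope.** Theorem 2 shows that the bound on $B$ is the best one that holds for all frontiers. A particular frontier may violate it and still give monotone welfare. I have not treated asymmetric or non-log-concave priors, other equilibrium selections, or simultaneous proposals outside the benchmark.

## 7 Conclusion

In the class of models studied here, the case for higher misreporting costs survives general preferences and ideological motives. It does require a limit on the outlet's bias relative to the uncertainty about quality. Beyond that limit, a small concession by the incumbent to the voter can shift much of the outlet's support to a more biased challenger, and the voter can lose from stricter regulation.

## A Appendix

### A.1 Conditional Means

Write $P=F(b)-F(a)$. When $P>0$, the partial derivatives of $\mu$ are

$$\mu_1=\frac{f(a)(\mu-a)}P,\qquad \mu_2=\frac{f(b)(b-\mu)}P .$$

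In particular, $\mu$ is strictly increasing in any endpoint that lies in $\Theta$. Define

$$K=\{(a,b):\ -\phi<a\le-b\le0,\ a<b\}.$$

The bound $\mu_1+\mu_2\le1$ below is a standard consequence of log-concavity (see Bagnoli and Bergstrom, 2005, for related facts). I prove all parts for completeness.

**Lemma A.1.**

*(a) If $0\le a<\phi$ and $a<b$, then $\mu_1\ge1/2$.*

*(b) On $K$, $\mu_1\le1/2$ and $\mu_1+\mu_2\le1$.*

*(c) On $K$, $\mu_1$ is nonincreasing in $b$, nondecreasing in $a$, and nondecreasing under upward translation of $(a,b)$.*

*(d) The function $w\mapsto\mu(0,w)$ is concave on $[0,\infty)$, so $\mu(0,w)/w$ is nonincreasing.*

*Proof.* We have $\int_a^b(F(\theta)-F(a))\,dF=P^2/2$. In case (a), $F(\theta)-F(a)\le f(a)(\theta-a)$. Hence $P^2/2\le f(a)P(\mu-a)$, that is, $\mu_1\ge1/2$. On $K$ we have $f\ge f(a)$ on $(a,b)$, and the inequalities reverse.

Let $\psi=(\log f)'$. It is nonincreasing, and $\log f$ is locally Lipschitz on $\Theta$, so it suffices to sign derivatives almost everywhere. Expectations below are conditional on $a<\theta<b$. The derivative of $\mu-a$ under translation is $\operatorname{Cov}(\theta,\psi(\theta))\le0$. This completes (b).

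On $K$ the midpoint $m=(a+b)/2$ is nonpositive, so $f(m+t)\ge f(m-t)$ for $t\ge0$. Therefore $\mu\ge m$, and

$$\frac{\partial\mu_1}{\partial b}=\frac{f(a)f(b)}{P^2}\,(a+b-2\mu)\le0 .$$

Next write $\mu_1=f(a)\int_a^b(\theta-a)\,dF\,/P^2$. Its logarithmic derivative under translation is

$$\mathbb E\Big[\big(\psi(\theta)-\psi(a)\big)\Big(\frac{\theta-a}{\mu-a}-2\Big)\Big].$$

Both factors are nonpositive, so this derivative is nonnegative. Subtracting $\partial\mu_1/\partial b$ from the translation derivative of $\mu_1$ gives $\partial\mu_1/\partial a\ge0$. This proves (c).

Finally, $\mu(0,w)=-\mu(-w,0)$ has derivative $\mu_1(-w,0)$ for $0<w<\phi$, and derivative zero for $w>\phi$. So (d) follows from (c). ∎

By continuity, the statements about $\mu_1$ in (b) and (c) extend to $a=-\phi$, with $\mu_1$ read as a right derivative.

### A.2 The Communication Subgame

**Proof of Lemma 1.** If $x=y$, truthful reporting is an equilibrium and gives the outlet its highest possible payoff in every state. By symmetry it remains to consider $y>x$, where $-\phi<\tau_v<0<\tau_m$.

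For $\rho\le\tau_v$, define

$$\bar\theta(\rho)=\max\{t\le\tau_m:\ t-s_k(\tau_m-t)\le\rho\}.$$

This function is continuous and nondecreasing, and $\bar\theta(\rho)>\rho$. If the voter elects the challenger exactly after reports $r\le\rho$, then the outlet optimally reports $\rho$ on $(\rho,\bar\theta(\rho))$ and tells the truth elsewhere.

The inequality $\mu(\rho,\bar\theta(\rho))\le\tau_v$ holds at $\rho=\tau_v-s_k(\tau_m-\tau_v)$ and fails at $\rho=\tau_v$. Let $\rho^*$ be the largest $\rho\le\tau_v$ at which it holds, and let $T=\bar\theta(\rho^*)$. By continuity, $\mu(\rho^*,T)=\tau_v$, so $\rho^*<\tau_v<T$. Also $T<\phi$, since otherwise the pool would have a nonnegative mean.

The threshold $\rho^*$ is optimal for the voter on the equilibrium path, and off-path beliefs can be chosen to support it. This gives a monotone equilibrium with $l=\max\{\rho^*,-\phi\}$.

Now take any monotone equilibrium, and let $\rho$ be the supremum of the reports that elect the challenger.

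- If $\rho>\tau_v$, states just above $\tau_v$ report truthfully and elect the challenger. No other state sends these reports, so the voter is not best responding.
- If $\rho^*<\rho\le\tau_v$, the states in $(\rho,\bar\theta(\rho))$ have a best reply only if the report $\rho$ elects the challenger. They then all send it, and the posterior mean exceeds $\tau_v$. Again the voter is not best responding.

Thus $\rho\le\rho^*$. A threshold below $\rho^*$ weakly lowers the outlet's payoff in every state, and strictly lowers it on $(l,T)$. So $\rho^*$ is selected.

Finally, $T$ satisfies the inequality in (1), because $T-s_k(\tau_m-T)\le\rho^*$. If some $t\in(T,\tau_m]$ also satisfied it, then $\rho=t-s_k(\tau_m-t)$ would contradict the maximality of $\rho^*$. ∎

**Lemma A.2.** *The function $T_k$ is continuous, $T_k(x,y)=-T_k(y,x)$, and $|T_k-\tau_v|\le s_k(B+D)$. Within each of the regions $y>x$ and $y<x$, $T_k$ increases strictly when $\tau_v$ and $\tau_m$ both increase strictly. It is nonincreasing in $k$ in the first region and nondecreasing in $k$ in the second.*

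*Proof.* Antisymmetry follows from $\mu(-b,-a)=-\mu(a,b)$, so take $y>x$.

The left side of the inequality in (1) is continuous in $(t,\tau_m)$ and nondecreasing in $k$. It is nondecreasing in $t$, and strictly increasing for $t\in\Theta$. This gives monotonicity in $k$. It also gives continuity, because the constraint is closed and every $t<T$ satisfies it strictly. Continuity on the diagonal holds because $T$ lies between $\tau_v$ and $\tau_m$.

The point $\tau_v$ lies in the pool, whose length is at most $s_k(B+D)$. This gives the bound.

If both thresholds rise strictly, then for small $\varepsilon>0$ the stake at $T+\varepsilon$ is at least the old stake at $T$. By continuity of $\mu$, the point $T+\varepsilon$ satisfies the new constraint. ∎

### A.3 The Policy-making Stage

**Proof of Proposition 1.**

*Step 1: equilibrium proposals.* The functions $L_k$ and $R_k$ are continuous and nonnegative, with $L_k(D)=R_k(0)=0$.

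Let $x_1<x_2<y_2$, and put $y_1=y_2-(x_2-x_1)-\varepsilon$. For small $\varepsilon>0$, both thresholds are strictly larger at $(x_1,y_1)$ than at $(x_2,y_2)$, by strict convexity of $M$. Lemma A.2 gives

$$L_k(x_1)>T_k(x_2,y_2). \tag{6}$$

Hence $L_k$ is nonincreasing, and $L_k(x_1)>L_k(x_2)$ whenever $L_k(x_1)>0$.

Similarly, if $y_1<x_1<x_2$, the reply $y_1+(x_2-x_1)-\varepsilon$ shows that $R_k(x_2)>T_k(x_1,y_1)$. Hence $R_k$ is nondecreasing, and $R_k(x_2)>R_k(x_1)$ whenever $R_k(x_2)>0$.

For any $x_1<x_2$, at least one of $L_k(x_1)$ and $R_k(x_2)$ is positive. To see this, take $x_0\in(x_1,x_2)$. If $T_k(x_0,x_2)\ge0$, apply (6). Otherwise $R_k(x_2)\ge T_k(x_2,x_0)>0$.

Therefore $L_k-R_k$ is strictly decreasing and has a unique zero $x(k)$. For $x<x(k)$ we have $L_k(x)>0$, and so $L_k(x)>L_k(x(k))$. For $x>x(k)$ the same argument applies to $R_k$. Thus $x(k)$ uniquely minimizes $\max\{L_k,R_k\}$. Since $F$ is strictly increasing on $\Theta$, it is the incumbent's unique optimum. The challenger picks her largest best reply, which is at least $x(k)$. This proves (i).

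I record two consequences, omitting the argument $k$. Let $(l,h)$ be the equilibrium pool, with $l=h=0$ if $y=x$, and let $w=h-l$. Lemma 1 and $\mu(l,h)\le0\le h$ give

$$\mu(l,h)=x-y,\qquad -\phi\le l\le-h,\qquad w\le s_k(\delta_L),\quad \delta_L:=M(x)-M(y)-h\ge0. \tag{7}$$

If $h>0$, then $y>x$, and some $z<x$ also attains $T_k(x,z)=h$. The outlet's threshold at $(x,z)$ is negative, so the inequality on $\mu$ in (2) binds:

$$\mu(h,h+u)=x-z,\qquad u:=s_k(\delta_R)>0,\quad \delta_R:=M(z)-M(x)+h. \tag{8}$$

*Step 2: dependence on $k$.* By Lemma A.2, $L_k-R_k$ is nonincreasing in $k$, and hence so is $x(k)$.

With $\varepsilon=s_k(B+D)$ we have

$$x-\varepsilon\le T_k(x,0)\le h\le x-y+\varepsilon .$$

Thus $h\le\varepsilon$ and $x\le y\le2\varepsilon$, which gives the limits.

We have $x(k)=D$ if and only if $T_k(D,z)\le0$ for all $z<D$. By (2), this is condition (3). That condition is closed in $k$, is preserved when $k$ falls, and fails for large $k$. This proves (ii).

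*Step 3: strictness.* Assume (S), and let $k>k_0$, so that $x<D$. Concavity gives $G(\delta)\ge\delta G(1)$ for $\delta\le1$. The first part of (S) therefore implies $s_k(\delta)/\delta\to\infty$ as $\delta\downarrow0$.

At the reply $x+\varepsilon$, convexity gives $\tau_m\ge\varepsilon M(x)/(D-x)$. By Lemma A.1(d), $\mu(0,t)\ge\mu(0,1)\min\{t,1\}$. Hence $\mu(0,s_k(\tau_m))>\varepsilon$ for small $\varepsilon$. So $t=0$ satisfies the constraints in (1) strictly, and $h>0$.

Take $z$ and $u$ from (8). If $h+u\ge\phi$, then $x-z>\mathbb E[\theta\mid\theta>0]\ge D$, which is impossible. So $h+u\in\Theta$. For $k'>k$ it follows that $\mu(h,h+s_{k'}(\delta_R))<x-z$. Therefore $R_{k'}(x)>h\ge L_{k'}(x)$, and $x(k')<x$. If $k_0>0$, then $x(k')<D=x(k_0)$ for $k'>k_0$ by (ii). ∎

The next lemma bounds the voter's loss from the marginal electoral mistake, $h-\tau_v$, by her loss from the incumbent's policy.

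**Lemma A.3.** *If $h>0$ in equilibrium, then $h+y-x\le x$.*

*Proof.* I first show that $w\le u$. Suppose that $w>u$. Then $\delta_L>\delta_R$ by (7) and (8). Since $s_k$ is concave and nonnegative, $w/u\le\delta_L/\delta_R$. Using $h>0$, convexity of $M$, monotonicity of $\mu$, and Lemma A.1(d) in turn,

$$\frac wu\le\frac{\delta_L}{\delta_R}<\frac{M(x)-M(y)}{M(z)-M(x)}\le\frac{y-x}{x-z}=\frac{\mu(-h,w-h)}{\mu(h,h+u)}\le\frac{\mu(0,w)}{\mu(0,u)}\le\frac wu .$$

This is a contradiction.

Since $y>x$, we have $w-h>h$. Put $P=F(w-h)-F(h)$ and $d=\mu(h,w-h)-h$. Lemma A.1(a) gives $P\le2f(h)d$. By symmetry of $f$,

$$y-x=\mu(-h,w-h)=\frac{P(h+d)}{P+2F(h)-1}\le\frac{P(h+d)}{P+2hf(h)}\le d .$$

Therefore $h+y-x\le\mu(h,w-h)\le\mu(h,h+u)=x-z\le x$. ∎

From now on, fix $k<k'$ and mark equilibrium objects at $k'$ with primes. I write $\partial^+$ and $\partial^-$ for one-sided derivatives. Define

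$$H(t)=\inf\{\delta\ge0:G(\delta)\ge t\}\in[0,\infty],\qquad \sigma_k(\omega)=H(kC(\omega)).$$

Both functions are convex and nondecreasing. The value $\sigma_k(\omega)$ is the least stake that justifies a lie of size $\omega$: we have $s_k(\delta)\ge\omega$ if and only if $\delta\ge\sigma_k(\omega)$.

**Lemma A.4.** *In equilibrium,*

$$h=M(x)-M(y)-\sigma_k(w). \tag{9}$$

*Moreover, if $w'>w$ and $l'<l$, then $y'\le y$.*

*Proof.* Let $e(\omega)=-\mu(h-\omega,h)$, so that $e(w)=y-x$. Define

$$\Phi(\omega)=M(x)-M(x+e(\omega))-h-\sigma_k(\omega).$$

I claim that $\Phi(\omega)\le0$ whenever $0<e(\omega)\le D-x$. Otherwise, choose $\tilde y$ slightly below $x+e(\omega)$, and then $t$ slightly above $h$. We obtain

$$M(x)-M(\tilde y)-t\ge\sigma_k(\omega)\qquad\text{and}\qquad\mu(t-\omega,t)<x-\tilde y .$$

By (1), $T_k(x,\tilde y)\ge t>h$, which contradicts the challenger's optimality.

By (7), $\Phi(w)\ge0$. So $\Phi(w)=0$ when $y>x$. When $y=x$, the same equality follows from $w=h=0$. This proves (9).

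Now suppose that $w'>w$, $l'<l$ and $y'>y$. Since $y<D$ and $l>-\phi$, the claim applies to $\omega$ slightly above $w$. Since $y'>y\ge x\ge x'$, its analogue at $k'$ applies to $\omega$ slightly below $w'$. Taking one-sided derivatives gives

$$|\partial^+M(y)|\,\mu_1(l,h)\le\partial^+\sigma_k(w),\qquad \partial^-\sigma_{k'}(w')\le|\partial^-M(y')|\,\mu_1(l',h'). \tag{10}$$

Here $\mu_1(l,h)>0$. If $w=0$, it stands for $\partial^+e(0)=1/2$.

By (9) at $k'$, $\sigma_{k'}(w')$ is finite. The interval $[k'C(w),k'C(w')]$ is longer than $[kC(w),kC(w')]$ and starts weakly further to the right. Convexity and monotonicity therefore give

$$\partial^+\sigma_k(w)\le\frac{\sigma_k(w')-\sigma_k(w)}{w'-w}\le\frac{\sigma_{k'}(w')-\sigma_{k'}(w)}{w'-w}\le\partial^-\sigma_{k'}(w'). \tag{11}$$

Next, $\mu_1(l',h')\le\mu_1(l,h)$. If $w=0$, this is Lemma A.1(b). If $w>0$, apply Lemma A.1(c) along one of the following paths.

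- If $h'\ge h$, lower the left endpoint from $l$ to $l'$, and then raise the right endpoint from $h$ to $h'$.
- If $h'<h$, translate the interval down to $(h'-w,h')$, and then lower its left endpoint to $l'$.

By (7), each path stays in the region where that lemma applies.

Together with (10) and (11), this implies $|\partial^+M(y)|\le|\partial^-M(y')|$. That is impossible for $y<y'$, because $M$ is decreasing and strictly convex. ∎

### A.4 Voter's Welfare

If the challenger wins exactly when $\theta<t$, the voter's expected payoff is

$$V(x,y,t)=-yF(t)-x\big(1-F(t)\big)+\int_t^\infty\theta\,dF,\qquad\text{with}\quad \frac{\partial V}{\partial t}=f(t)(x-y-t).$$

In equilibrium, $W=V(x,y,h)$.

**Proof of Theorem 1.** Proposition 1 gives $x'\le x$. I show that $W'\ge W$, with strict inequality if $x'<x$. The following four cases are exhaustive.

*Case 1: $h'\ge h$ and $l'\ge l$.* Since $J$ is nondecreasing in both arguments, (4) gives $W'-W\ge x-x'$.

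*Case 2: $h'<h$ and $w'\le w$.* Here $h>0$, so we may take $z$ and $u$ from (8). I claim that

$$x'-z\le\mu(h',h'+u).$$

This is immediate if $z\ge x'$. Otherwise $T_{k'}(x',z)\le h'$, and (2) gives

$$x'-z\le\mu\big(h',\,h'+s_{k'}(h'+M(z)-M(x'))\big).$$

The reach in this expression is at most $u$, because $h'<h$, $M(x')\ge M(x)$ and $k'>k$. This proves the claim.

Subtracting the claim from (8) and using Lemma A.1(a),

$$x-x'\ge\mu(h,h+u)-\mu(h',h'+u)\ge\tfrac12(h-h'). \tag{12}$$

Now consider $j(t)=J(t-w,t)$ for $t\in[h',h]$. It is zero wherever $t-w\le-\phi$. At any other $t<h$ we have $(t-w,t)\in K$ and $t-w<-t$, since $w\ge2h$. The two expressions for $J$ in (4) and Lemma A.1(b) give

$$\frac{dj}{dt}=F(t)\mu_1+F(t-w)\mu_2<F(t)\mu_1+\big(1-F(t)\big)(1-\mu_1)\le\tfrac12 .$$

The last step uses $F(t)\ge1/2\ge\mu_1$. As $l'\ge h'-w$, we obtain

$$J(l',h')\ge j(h')>J(l,h)-\tfrac12(h-h').$$

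Combining this with (12) gives $W'>W$.

*Case 3: $h'<h$ and $w'>w$.* Then $l'<l$, so $y'\le y$ by Lemma A.4. Consequently,

$$V(x',y',h)\ge W+\big(1-F(h)\big)(x-x'). \tag{13}$$

Since $x'-y'\le0\le h'<h$, we also have $W'\ge V(x',y',h)$. As $F(h)<1$, the conclusion follows.

*Case 4: $h'\ge h$ and $l'<l$.* Then $w'>w$, so again $y'\le y$ and (13) holds. This settles the case $h'=h$.

Suppose that $h'>h$. We have $M(y')\ge M(y)$ and $\sigma_{k'}(w')\ge\sigma_k(w)$. So (9) gives

$$0<h'-h\le M(x')-M(x),$$

and in particular $x'<x$. Using Lemma A.3 at $k'$, this inequality, and convexity of $M$ on $[0,x]$,

$$\begin{aligned}
V(x',y',h)-W'&=\int_h^{h'}(\theta+y'-x')\,dF\\
&\le f(0)\,x'\,(h'-h)\\
&\le f(0)\,x'\big(M(x')-M(x)\big)\\
&\le f(0)\big(B-M(x')\big)(x-x').
\end{aligned}$$

By (7), $M(x')\ge h'>h$. The hypothesis $2f(0)B\le1$ now gives

$$f(0)\big(B-M(x')\big)<\tfrac12-f(0)h\le1-F(h).$$

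Comparing with (13), we conclude that $W'>W$.

The remaining assertions follow from Proposition 1 and continuity of $V$, since $V(D,D,0)=\hat W-D$ and $V(0,0,0)=\hat W$. ∎

**Proof of Theorem 2.** Suppose that $x\in(0,D)$ and $u>0$ satisfy

$$\mu\big(M(x),M(x)+u\big)=x,\qquad \mu\big(M(x)-u,M(x)\big)\le x-D,\qquad M(x)+u<\phi. \tag{14}$$

Let $k=\xi/C(u)$, so that $s_k\equiv u$. By (1), $T_k(x,D)=M(x)$. No reply $y\ge x$ does better, because $\tau_m\le M(x)$. By (2), $T_k(x,z)\le M(x)$ for all $z<x$, with equality at $z=0$. Thus $L_k(x)=R_k(x)$, the equilibrium proposals are $(x,D)$, and $W=V(x,D,M(x))$.

On any interval of $x$ where (14) can be satisfied, $u$ is continuous and strictly increasing in $x$. So $k$ is continuous and strictly decreasing in $x$. Where $M$ is differentiable,

$$\frac{dW}{dx}=f(M(x))\,\big(M(x)+D-x\big)\Big|\frac{dM}{dx}\Big|-\big(1-F(M(x))\big). \tag{15}$$

It suffices to make (15) positive on such an interval.

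Choose $\alpha\in(0,1)$ with $\alpha Bf(0)>1/2$, and choose any $u_0\in(0,\phi)$. Put $x_0=\mu(0,u_0)$ and $D=(1+\alpha)x_0$. Since $x_0\le u_0/2$, we have $D<\phi$. For $\varepsilon\in(0,1)$, the frontier

$$M(z)=(1-\varepsilon)B\max\{1-z/x_0,\,0\}+\varepsilon B(1-z/D)^2$$

is admissible.

Let $(x,\varepsilon)\to(x_0,0)$ with $x<x_0$. Then $M(x)\to0$ and $|dM/dx|\to B/x_0$. The equation in (14) has a solution $u\to u_0$. The two inequalities in (14) hold strictly in the limit, where they read $-x_0<-\alpha x_0$ and $u_0<\phi$. Finally, (15) converges to $\alpha Bf(0)-1/2>0$. For a small fixed $\varepsilon$, all the requirements therefore hold on an interval to the left of $x_0$. ∎

**The Example.** Here $D=1$ and $M(z)=71(1-\sqrt z)^2$. At $x=169/196$ we have $M(x)=71/196$ and $|dM/dx|=71/13$. Near this point, (14) reduces to $u=2(x-M(x))\ge1$. This holds with equality at $x=169/196$, where $k=\xi$, and strictly to its right. At that point (15) equals

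$$\frac16\Big(\frac{71}{26}-\frac{517}{196}\Big)>0 .$$

## B Supplementary Appendix

### B.1 Ideological Media

**Proof of Corollary 1.** Condition (S) holds, $2f(0)B\le1/2$, and $\hat W=\phi/4$. Since $\mu(0,w)=\min\{w,\phi\}/2$ and $D\le\phi/2$, condition (3) reads

$$G(M(z))\ge4k(D-z)^2\quad\text{for all } z\in[0,D).$$

For $G(\delta)=\delta$, this says that $k\le1/\big(4(\sqrt D+\sqrt z)^2\big)$ for all $z\in[0,D)$. Hence $k_0=1/(16D)$, and Theorem 1 applies. For $G\equiv\xi$, the same condition gives the value $k_0=\xi/(4D^2)$ quoted in Section 5. ∎

### B.2 Simultaneous Policy-making

**Proof of Proposition 2.** In the benchmark, the cutoff is the point of $[\tau_v-D\eta,\tau_v+D\eta]$ nearest to $\tau_m$. So a candidate at $p$ who faces $\tilde p$ wins with probability $\frac12+\frac D{2\phi}A(p,\tilde p)$, where

$$A(p,\tilde p)=\tilde p^{\,2}-p^2+\max\big\{-\eta,\ \min\{\eta,\,2(p-\tilde p)\}\big\}.$$

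The game with payoff $A$ is symmetric and zero-sum.

*Existence.* The $p_j$ sum to one, and the choice of $n$ gives $0<p_n\le\eta$. Let $U(p)=\sum_jp_jA(p,p_j)$. Except at finitely many points,

$$U'(p)=-2p+2\sum_jp_j\,\mathbf 1\{|p-p_j|<\eta/2\}.$$

Hence $U(p)=U(p_j)-(p-p_j)^2$ when $|p-p_j|\le\eta/2$. Consecutive intervals of this kind share an endpoint, so all the values $U(p_j)$ are equal. Antisymmetry of $A$ makes them zero.

Above $p_1+\eta/2$, the function $U$ is decreasing. For $0\le p<p_n-\eta/2$, integration gives

$$U(p)=-p_n(\eta-p_n)-p^2 .$$

Thus $U\le0$, and the stated strategies form an equilibrium. The zeros of $U$ are the $p_j$, together with $0$ if $p_n=\eta$.

*Uniqueness.* Equilibrium strategies of a zero-sum game are interchangeable. So any equilibrium strategy $\pi$ is supported on the zeros of $U$, and each $p_j$ is a best reply to $\pi$. The zeros are at least $\eta$ apart, so the payoff against $\pi$ has derivative $2(\pi(\{p_j\})-p_j)$ at $p_j$. This derivative is nonnegative, since otherwise a slightly lower proposal would do better. Hence $\pi(\{p_j\})\ge p_j$ for all $j$. Summing over $j$ forces equality.

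*Welfare.* With uniform quality,

$$V(x,y,t)=\frac\phi4-\frac{x+y}2+\frac{\tau_v^2-(t-\tau_v)^2}{4\phi}.$$

In equilibrium, $|t-\tau_v|$ equals $D\eta$ when the realized proposals differ, and zero otherwise. Writing $S_m=\sum_jp_j^m$, expected welfare is

$$\frac\phi4-DS_3+\frac{D^2}{4\phi}\Big[2S_5-2S_3^2-\eta^2(1-S_2)\Big].$$

Summing over the arithmetic progression gives

$$S_2=\frac1n+\frac{n(n^2-1)\eta^2}{12},\qquad S_3=\frac1{n^2}+\frac{(n^2-1)\eta^2}4,$$

$$S_5=\frac1{n^4}+\frac{5(n^2-1)\eta^2}{6n^2}+\frac{(n^2-1)(3n^2-7)\eta^4}{48}.$$

Substitution yields (5).

Welfare is continuous in $\eta$, because each new platform enters with probability zero. It is constant when $n=1$, that is, when $k\le\xi/(4D^2)$. For $n\ge2$, the derivative of (5) with respect to $\eta^2$ is at most

$$-\frac{D(n^2-1)}4\Big[1-\frac{D(n-2)\eta^2}{6\phi}\Big].$$

This is negative, because $D<\phi$ and $\eta<2/(n(n-1))$. Since $\eta$ is strictly decreasing in $k$, the result follows. ∎
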